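\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{The Hopfield Model in a Transverse Field:\\
An Infrared Bound at Every Load and\\
Sharp Ground-State Boundaries at Small Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hopfield model with $\alpha N$ random binary patterns in a transverse field $\Delta$ is studied without replicas and without the static approximation. For every $\alpha>0$ we prove an infrared bound in the eigenbasis of the couplings. In the thermodynamic limit it implies Edwards--Anderson order, uniformly as $T\to0$, below an explicit field. This field is strictly larger than the boundary $1+\sqrt\alpha$ predicted by Nishimori and Nonomura. For small $\alpha$ the low-temperature paramagnetic boundary is shown to be $1+2\sqrt\alpha+O(\alpha^{3/4})$. We then put $\Delta=1-\tau\sqrt\alpha$, let $N\to\infty$ and afterwards $\alpha\to0$, and find the lowest energy per spin at prescribed overlaps through order $\alpha$. A barrier of order $\alpha N$ protects a retrieval state exactly when $\tau>\tau_M\approx1.497$, and that state has an exponentially long lifetime. The ground state changes discontinuously to a retrieval state at $\tau_F\approx2.207$. The predicted values were $1.95$ and $2.0625$.
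\end{abstract}

\noindent{\bf Keywords:} Hopfield model, transverse field, infrared bound, quantum critical point, phase diagram

\section{Introduction}

The Hopfield model is the standard meeting point of associative memory and spin glass theory. Amit, Gutfreund and Sompolinsky \cite{AGS} obtained its phase diagram in the plane of the load $\alpha$ and the temperature $T$ by the replica method. Three lines leave the point $\alpha=0$, $T=1$. Glassy order appears at $T=1+\sqrt\alpha$, retrieval states become locally stable at $T\simeq1-1.95\sqrt\alpha$, and they become globally stable at $T\simeq1-2.6\sqrt\alpha$. Retrieval on this scale was proved, up to constants, by Bovier and Gayrard \cite{BG}. The limiting free energy of the classical model has recently been identified \cite{ABC,CCM}.

Nishimori and Nonomura \cite{NN} asked what happens when the noise is quantum mechanical. They considered
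\begin{equation}
H=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z-\Delta\sum_{i=1}^N\sigma_i^x,\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu ,
\label{H}
\end{equation}
where the $\xi_i^\mu$ are independent uniform signs and $p=\lfloor\alpha N\rfloor$. Under replica symmetry and the static approximation they found the three ground-state boundaries
\begin{equation}
\Delta=1+\sqrt\alpha,\qquad \Delta\simeq1-1.95\sqrt\alpha,\qquad \Delta\simeq1-2.0625\sqrt\alpha ,
\label{old}
\end{equation}
the first for all $\alpha$ and the other two for small $\alpha$. The first two are the classical lines with $T$ replaced by $\Delta$, which suggested that the two kinds of noise act in nearly the same way.

Later work has left the true boundaries open. Shcherbina, Tirozzi and Tassi \cite{STT} proved that the free energy is within $O(\alpha^{1/3})$ of its Curie--Weiss value. The phases in (\ref{old}), however, compete at order $\alpha$. Okajima and Kabashima \cite{OK} solved the replica symmetric equations at finite Trotter number and positive temperature, and found the static approximation to be accurate there. Hara and Kabashima \cite{HK} estimated the critical field at $\alpha=2$ numerically. For the transverse-field Sherrington--Kirkpatrick model, order has been proved in a weak field \cite{LMRW} and excluded in a strong one \cite{MW}.

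Here we prove that for small $\alpha$ the three lines are
\begin{equation}
\Delta\simeq1+2\sqrt\alpha,\qquad \Delta\simeq1-1.497\sqrt\alpha,\qquad \Delta\simeq1-2.207\sqrt\alpha .
\label{new}
\end{equation}
The first refers to the Edwards--Anderson parameter in the limit $N\to\infty$ followed by $T\to0$. The second marks the appearance of an energy barrier of order $\alpha N$, and the third a jump of the overlap in the ground state. We also show that order persists beyond $1+\sqrt\alpha$ for \emph{every} $\alpha>0$, at least up to
\begin{equation}
\Delta_-(\alpha)=\frac{\pi^2}{4}\Bigl[\alpha^{1/4}+(1-\sqrt\alpha)\operatorname{arccot}\alpha^{1/4}\Bigr]^{-2}.
\label{Dminus}
\end{equation}
At $\alpha=2$ this is $3.049$, against $2.414$ from (\ref{old}) and the numerical estimate $3.168$ of Ref.~\cite{HK}.

Arbitrary loads are treated in \S2, where the result is Theorem~\ref{T1}. The neighborhood of $\alpha=0$, $\Delta=1$ is solved in \S3, with Theorems~\ref{T2} and \ref{T3} as the outcome. In \S4 we compare (\ref{old}) with (\ref{new}). Three technical arguments are placed in appendices.

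\section{Onset of Order at Arbitrary Load}

Throughout this section $\alpha$, $\Delta$ and $T=1/\beta$ are fixed positive numbers.

\subsection{Formulation}

Let $X$ be the $N\times p$ matrix with entries $\xi_i^\mu$, and put
\[
J=XX^T/N,\qquad W=X^TX/N,\qquad M=X^T\sigma^z/N .
\]
The components of $M$ are the overlap operators, and
\begin{equation}
H=-\frac N2|M|^2+\frac p2-\Delta\sum_i\sigma_i^x .
\label{H2}
\end{equation}
We use the following standard facts \cite{BS}. With $\lambda_\pm=(1\pm\sqrt\alpha)^2$, the eigenvalue distribution of $J$ converges to
\[
\rho(d\lambda)=(1-\alpha)_+\,\delta_0(d\lambda)+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,1_{[\lambda_-,\lambda_+]}\,d\lambda .
\]
The largest and smallest eigenvalues converge to $\lambda_+$ and $(\sqrt\alpha-1)_+^2$, and each moment of $\|J\|$ is bounded in $N$. The transform $g(z)=\int\rho(d\lambda)/(z-\lambda)$ satisfies
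\begin{equation}
z=\frac1g+\frac\alpha{1-g},\qquad g(\lambda_+)=\frac1{1+\sqrt\alpha}.
\label{MP}
\end{equation}

In the continuum limit of the Trotter decomposition, the Gibbs state $\langle\cdot\rangle$ becomes a probability measure on periodic paths $\sigma:[0,\beta]\to\{\pm1\}^N$. For a path, define $V:L^2(0,\beta)\to\R^N$ and the $N\times N$ matrix $K$ by
\[
V\phi=N^{-1/2}\int_0^\beta\phi(t)\sigma(t)\,dt,\qquad K=VV^* .
\]
Thus $K\ge0$ and $K_{ii}=\beta/N$. Relative to the path measure of free spins in the field $\Delta$, the Gibbs measure has the density
\begin{equation}
\exp\Bigl(\tfrac12\tr X^TKX-F(X)\Bigr),
\label{dens}
\end{equation}
where $F(X)$ is fixed by normalization.

Let $\omega_k=2\pi Tk$. We use the real Fourier basis $e_0=\sqrt T$, $e_k=\sqrt{2T}\cos\omega_kt$, $e_{-k}=\sqrt{2T}\sin\omega_kt$, where $k\geq1$. For a unit vector $v\in\R^N$, the susceptibility of $v\cdot\sigma^z$ at frequency $\omega_k$ is
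\[
\chi_v(k)=N\langle(v\cdot Ve_k)^2\rangle .
\]
Expansion in eigenstates of $H$ gives, for $k\ne0$,
\begin{equation}
\chi_v(k)=\int\frac{\pi_v(dE)}{\omega_k^2+E^2},\qquad
\pi_v(\R)=\bigl\langle[v\cdot\sigma^z,[H,v\cdot\sigma^z]]\bigr\rangle=4\Delta\sum_iv_i^2\langle\sigma_i^x\rangle\le4\Delta ,
\label{spec}
\end{equation}
with a positive measure $\pi_v$. Sums over $v$ will run over an orthonormal eigenbasis of $J$, with eigenvalues $\lambda_v$.

The order parameters are
\[
S_N=\frac1N\sum_i\Bigl\langle\Bigl(\frac1\beta\int_0^\beta\sigma_i(t)\,dt\Bigr)^2\Bigr\rangle=\frac TN\sum_v\chi_v(0),
\qquad
q_N=\frac1{N^2}\sum_{i,j}\langle\sigma_i^z\sigma_j^z\rangle^2 .
\]
The first is the time-averaged autocorrelation, called $S$ in Ref.~\cite{NN}. In the limit $N\to\infty$ followed by $T\to0$ it is the Edwards--Anderson parameter. The second is the mean square overlap of two replicas. The average over patterns is denoted by $\E$.

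\subsection{Infrared bound}

Integration by parts in the patterns yields exact equations for the operators $V^*J^nV$. Their one unknown term involves only the static mode $e_0$. Put $w_0=\alpha$ and $w_j=\int\lambda^jd\rho$ for $j\geq1$, and let $P$ be the projection on $e_0$. The next lemma is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{Lmom}
Every sequence $N\to\infty$ has a subsequence for which there are random symmetric trace-class operators $D=B_0,B_1,B_2,\dots$ on $L^2(0,\beta)$ with the following properties. For a polynomial $f=\sum f_n\lambda^n$ write $B(f)=\sum f_nB_n$.
\begin{itemize}
\item[(a)] Almost surely, $B(f)\ge0$ whenever $f\ge0$ on $[0,\lambda_+]$.
\item[(b)] For $k\neq0$, $\E(e_k,B(f)e_k)=\lim\E N^{-1}\sum_vf(\lambda_v)\chi_v(k)$. Also $\E(e_0,De_0)=\lim\beta\,\E S_N$.
\item[(c)] Almost surely, there are real numbers $c_n$ such that
\begin{equation}
(1-D)B_{n+1}=\sum_{j=0}^nw_{n-j}B_j+c_nP\qquad(n\ge0).
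\label{mom}
\end{equation}
If $\E q_N\to0$ along the subsequence, all $c_n$ vanish.
\end{itemize}
\end{lemma}

The nonstatic modes can be bounded without knowing the $c_n$. No assumption about the phase is therefore needed.

\begin{proposition}\label{IR}
For $k\ne0$ and every polynomial $f$ that is nonnegative on $[0,\lambda_+]$,
\begin{equation}
\limsup_{N\to\infty}\E\frac1N\sum_vf(\lambda_v)\chi_v(k)\le\int\frac{f(\lambda)}{\lambda_+-\lambda}\,\rho(d\lambda).
\label{ir}
\end{equation}
Along any sequence on which $\E q_N\to0$, one also has $\limsup\E S_N\le T$.
\end{proposition}

\begin{proof}
It suffices to consider a subsequence as in Lemma~\ref{Lmom}. By (\ref{mom}) the product $DB_{n+1}$ is symmetric, so $D$ commutes with every $B_n$. By (\ref{mom}) again, $D$ commutes with every $c_nP$. Hence either all $c_n$ vanish, or $e_0$ is an eigenvector of $D$. Let $\mathcal K$ be the whole space in the first case and $e_0^\perp$ otherwise. Then $\mathcal K$ contains all $e_k$ with $k\ne0$, is annihilated by every $c_nP$, and has an orthonormal basis of eigenvectors of $D$.

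Let $\phi$ be such an eigenvector, with eigenvalue $\kappa\ge0$. The equation with $n=0$ reads $(1-\kappa)B_1\phi=\alpha\kappa\phi$. Since $B_1\geq0$, this forces $\kappa<1$. By induction $B_n\phi=b_n\phi$, where
\[
b_0=\kappa,\qquad (1-\kappa)b_{n+1}=\sum_{j=0}^nw_{n-j}b_j .
\]
By (a), the $b_n$ are the moments of a positive measure $\nu$ on $[0,\lambda_+]$. We claim that
\begin{equation}
\nu(d\lambda)\le\frac{\rho(d\lambda)}{\lambda_+-\lambda}.
\label{nu}
\end{equation}

We may assume $\kappa>0$. For large $z$ let $b(z)=\sum b_nz^{-n-1}$. From (\ref{MP}) we have $\sum w_jz^{-j}=zg-1+\alpha=\alpha/(1-g)$. The recursion thus becomes $(1-\kappa)(zb-\kappa)=\alpha b/(1-g)$, which by (\ref{MP}) is
\[
b\,\Bigl[\frac1{\kappa g}-\frac{\alpha}{(1-\kappa)(1-g)}\Bigr]=1 .
\]
Multiply by $g-\kappa$ and put $\zeta=1/\kappa+\alpha/(1-\kappa)$. The result is $(\zeta-z)b+\kappa=g$. The left side is the transform of $(\zeta-\lambda)\nu(d\lambda)$, so
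\[
(\zeta-\lambda)\,\nu(d\lambda)=\rho(d\lambda).
\]
The Cauchy--Schwarz inequality gives $\zeta\ge(1+\sqrt\alpha)^2=\lambda_+$, with equality only for $\kappa=g(\lambda_+)$. This proves (\ref{nu}), except for a possible atom at $\lambda_+$ in the case of equality. In that case $\nu([0,\lambda_+))=g(\lambda_+)=\kappa$ is already the total mass, so there is no atom.

Consequently the quadratic form of $B(f)$ on $\mathcal K$ is bounded by the right side of (\ref{ir}), and (b) gives (\ref{ir}). If $\E q_N\to0$, then $\mathcal K$ is the whole space and $D\le1$. The last assertion follows from (b).
\end{proof}

\subsection{Boundary of the paramagnetic phase}

We now combine the infrared bound with a sum rule, following Dyson, Lieb and Simon \cite{DLS}. Define $\Delta_-$ by (\ref{Dminus}), and let
\[
\Delta_+(\alpha)=(1+\sqrt\alpha)^2-(\sqrt\alpha-1)_+^2
\]
be the limiting width of the spectrum of $J$.

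\begin{theorem}\label{T1}
Let $\alpha,\Delta,T>0$.
\begin{itemize}
\item[(i)] We have
\begin{equation}
\liminf_{N\to\infty}\E S_N\ge1-\sqrt{\Delta/\Delta_-(\alpha)}-2T .
\label{order}
\end{equation}
If the right side exceeds $T$, then also $\liminf\E q_N>0$.
\item[(ii)] If $\Delta>\Delta_+(\alpha)$, then $\limsup\E S_N\le T/(\Delta-\Delta_+)$ and $\E q_N\to0$.
\item[(iii)] $\Delta_-(\alpha)>1+\sqrt\alpha$ for all $\alpha$, and $\Delta_\pm(\alpha)=1+2\sqrt\alpha+O(\alpha^{3/4})$ as $\alpha\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\tilde E=(E^2+\omega_1^2)^{1/2}$. Since $k^2\ge(k-1)^2+1$ for $k\ge1$, comparison with an integral gives
\[
T\sum_{k\ne0}\frac1{\omega_k^2+E^2}\le2T\sum_{j\ge0}\frac1{\omega_j^2+\tilde E^2}\le\frac{2T}{\tilde E^2}+\frac1{2\tilde E}.
\]
Integrating against $\pi_v$ and using (\ref{spec}) and Cauchy--Schwarz, we obtain an inequality of Falk--Bruch type \cite{FB},
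\[
T\sum_{k\ne0}\chi_v(k)\le2T\chi_v(1)+\sqrt{\Delta\chi_v(1)} .
\]
Parseval's identity states that $TN^{-1}\sum_{v,k}\chi_v(k)=1$. Hence, for any polynomial $f$ that is strictly positive on $\R$,
\[
1-S_N\le\frac1N\sum_v\Bigl[2T\chi_v(1)+\frac{\sqrt\Delta}2\Bigl(f(\lambda_v)\chi_v(1)+\frac1{f(\lambda_v)}\Bigr)\Bigr].
\]
Apply (\ref{ir}). Then let $f$ approach $\epsilon+\sqrt{\lambda_+-\lambda}$ uniformly on $[0,\lambda_+]$, and let $\epsilon\to0$. This gives
\[
\limsup\E(1-S_N)\le2Tg(\lambda_+)+\sqrt\Delta\int\frac{\rho(d\lambda)}{\sqrt{\lambda_+-\lambda}} .
\]
With $t=\alpha^{1/4}$, the last integral equals
\[
(1-t^2)_++\frac1{2\pi}\int_0^{4t^2}\frac{\sqrt x\,dx}{x+(1-t^2)^2}
=\frac2\pi\bigl[t+(1-t^2)\operatorname{arccot}t\bigr]=\Delta_-^{-1/2}.
\]
This proves (\ref{order}). The statement on $q_N$ follows from the last part of Proposition~\ref{IR}.

The strict Jensen inequality gives $\Delta_-^{-1}<\int\rho(d\lambda)/(\lambda_+-\lambda)=(1+\sqrt\alpha)^{-1}$. Expansion in $t$ gives $\Delta_-=1+2\sqrt\alpha-\frac{16}{3\pi}\alpha^{3/4}+O(\alpha)$. Together with the formula for $\Delta_+$, this proves (iii). Part (ii) follows from a known convexity argument, which is given in Appendix~\ref{AppB}.
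\end{proof}

\section{Retrieval Near the Quantum Critical Point}

From now on $T=0$ and $\Delta=1-\tau\sqrt\alpha$, with $\tau\in\R$ fixed. We say that a statement holds \emph{for small load} if, for each sufficiently small $\alpha$, its probability tends to one as $N\to\infty$. How small $\alpha$ must be may depend on $\tau$ and on the other fixed parameters. The symbol $o(1)$ denotes a quantity whose modulus is below any prescribed $\epsilon$ for small load. Constants in $O(\cdot)$ depend on neither $\alpha$ nor $N$.

\subsection{The effective potential}

The natural variable is $U=\alpha^{-1/4}M$. For $x\in\R^p$ put
\[
z_\mu(x)=\Bigl(x_\mu,\ \Bigl(\sum_{\nu\ne\mu}x_\nu^4\Bigr)^{1/2},\ |x|^2\Bigr)\ \in\ \cD=\{(u,y,Q):y\ge0,\ u^2+y\le Q\}.
\]
Here $u$ is the overlap with one pattern, and $y$ detects condensation on any other. On $\cD$ define
\begin{equation}
\Phi(u,y,Q)=-\frac\tau2Q+\frac38Q^2-\frac14(u^4+y^2)-\sqrt{Q(Q-u^2-y)} .
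\label{Phi}
\end{equation}
Note that $\Phi\ge Q^2/8-(1+\tau/2)Q$. Finally, put
\[
\Phi_L(x)=\min\{L,\max_\mu\Phi(z_\mu(x))\},\qquad
\tilde H=\frac1\alpha\Bigl(\frac HN+\Delta+\frac\alpha2\Bigr).
\]

\begin{theorem}\label{T2}
Fix $\tau\in\R$, $L,\epsilon>0$ and $z\in\cD$. The following hold for small load.
\begin{itemize}
\item[(a)] As operators, $\tilde H\ge\Phi_L(U)-\epsilon$.
\item[(b)] There is a unit vector $\psi$, supported on configurations with $|z_1(U)-z|\le\epsilon$, such that $(\psi,\tilde H\psi)\le\Phi(z)+\epsilon$.
\end{itemize}
\end{theorem}

The proof, given in \S3.2 and \S3.3, compares $H$ with a mean-field energy. For $k\in\R^p$ let
\[
h=Xk,\qquad E_i=\sqrt{\Delta^2+h_i^2},\qquad \ell_i=h_i/E_i,\qquad \bar m(k)=X^T\ell/N,
\]
\[
\cE(k)=\frac12|k|^2-\frac1N\sum_iE_i,\qquad \tilde\cE(x)=\frac{\cE(\alpha^{1/4}x)+\Delta}\alpha .
\]
For finitely many patterns $\cE$ is the familiar potential of Refs.~\cite{NN,Knysh}. The operator $n_i=\frac12[1-(h_i\sigma_i^z+\Delta\sigma_i^x)/E_i]$ is a projection. Completing the square in (\ref{H2}) gives, for every $k$,
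\begin{equation}
H=N\cE(k)+\frac p2+2\sum_iE_in_i-\frac N2|M-k|^2 .
\label{split}
\end{equation}
The last two terms contain the zero-point energy of $p$ collective modes. That energy is as large as the differences between the phases, so we need it to precision $o(p)$. The first term is described by the following lemma, proved in Appendix~\ref{AppC}.

\begin{lemma}\label{Lland}
(a) For fixed $L$, $\tilde\cE(x)\ge\Phi_L(x)-o(1)$ uniformly in $x\in\R^p$.

(b) For fixed $z=(u,y,Q)\in\cD$ with $0<u^2+y<Q$, there is $x\in\R^p$ with $z_1(x)=z+o(1)$ and $\tilde\cE(x)=\Phi(z)+o(1)$. Moreover $k=\alpha^{1/4}x$ satisfies $|\bar m(k)-k|=o(\sqrt\alpha)$.
\end{lemma}

\subsection{Lower bound on the Hamiltonian}

The next inequality holds for any choice of the patterns.

\begin{lemma}\label{Llow}
Let $0<b<1$ and $(1-b)\|W\|\le\Delta$. With $\cE_b(m)=\inf_k\{\cE(k)+\frac b4|k-m|^2\}$,
\[
H\ge N\cE_b(M)+\bigl(\tfrac12-\Delta-\sqrt{2b\Delta}\,\bigr)p .
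\]
\end{lemma}

\begin{proof}
Fix $k$ and put $a_i=\sigma_i^zn_i$. Then $a_i+a_i^*=\sigma_i^z-\ell_i$, $a_i^*a_i=n_i$ and $[a_i,a_i^*]\le1$. For a unit vector $v$, the operator $a_v=\sum v_ia_i$ therefore satisfies
\[
(a_v+a_v^*)^2\le2a_v^*a_v+2a_va_v^*\le4a_v^*a_v+2 .
\]
We sum over the eigenvectors of $J$ with nonzero eigenvalue. There are at most $p$ of them, and $\sum_va_v^*a_v\le\sum_in_i$. Hence
\[
N|M-\bar m(k)|^2\le\|W\|\Bigl(4\sum_in_i+2p\Bigr).
\]
Since $E_i\ge\Delta$, (\ref{split}) now gives
\begin{equation}
H\ge N\cE(k)+\bigl(\tfrac12-\Delta\bigr)p+\frac N2\Bigl[(1-b)|M-\bar m(k)|^2-|M-k|^2\Bigr].
\label{low1}
\end{equation}

Given $m\in\R^p$, choose $k$ with $k=(1-b)\bar m(k)+bm$. It exists by Brouwer's theorem, since $\bar m$ is bounded and continuous. For this $k$ the square bracket equals
\[
\frac b{1-b}|k-m|^2-b|M-m|^2\ \ge\ \frac b2|k-M|^2-2b|M-m|^2 .
\]
Thus, for every $m$,
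\begin{equation}
H+bN|M-m|^2\ge N\cE_b(M)+\bigl(\tfrac12-\Delta\bigr)p .
\label{low2}
\end{equation}

The extra term is removed by IMS localization \cite{CFKS}. Let $\Omega_m^2$ be the Gaussian density in the variable $m$ with mean $M$ and covariance $(\vartheta N)^{-1}$ times the identity. Then $\int\Omega_m^2dm=1$ and $N\int\Omega_m^2|M-m|^2dm=p/\vartheta$. A spin flip moves $M$ by the distance $2\sqrt p/N$, so $\int\Omega_m\sigma_i^x\Omega_mdm=e^{-\vartheta p/2N}\sigma_i^x$. It follows that
\[
\int\Omega_mH\Omega_m\,dm\le H+\Delta\vartheta p/2 .
\]
Multiply (\ref{low2}) on both sides by $\Omega_m$, integrate, and take $\vartheta=\sqrt{2b/\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
The choice $b=\alpha^{1/4}$ is allowed for small load. Lemmas~\ref{Llow} and \ref{Lland}(a) give
\[
\tilde H\ge\inf_x\bigl\{\Phi_L(x)+\tfrac14\alpha^{-1/4}|x-U|^2\bigr\}-o(1).
\]
The function $\Phi_L$ is bounded and uniformly continuous, with bound and modulus independent of $p$. The infimum is therefore at least $\Phi_L(U)-o(1)$.
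\end{proof}

\subsection{Trial states}

A product state misses the zero-point energy. We recover it with a Jastrow factor that widens the fluctuations of $M$.

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
By continuity of $\Phi$ we may assume $0<u^2+y<Q$. Take $x$ and $k$ from Lemma~\ref{Lland}(b), and let $\cG=\{i:|h_i|\le\alpha^{1/8}\}$. Since $|h|^2=O(\sqrt\alpha N)$, the complement of $\cG$ has $o(N)$ elements. On $\cG$ we have $E_i=1+o(1)$ and $\ell_i=o(1)$.

Let $\mathbf P_0$ be the product measure on $\{\pm1\}^N$ with means $\ell_i=\tanh\theta_i$. Write $\sigma-\ell=\eta+\eta'$, with $\eta$ supported on $\cG$ and $\eta'$ on its complement. For fixed $\gamma\in(0,1)$ define
\[
\mathbf P_\gamma(\sigma)=\exp\Bigl(\frac\gamma2\,\eta\cdot J\eta-\Lambda(\gamma)\Bigr)\mathbf P_0(\sigma),\qquad \psi=\sqrt{\mathbf P_\gamma},
\]
where $\Lambda(\gamma)$ normalizes the measure. Expectations under $\mathbf P_\gamma$ are written $\mathbf E_\gamma$.

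\emph{Normalization.} With a standard Gaussian vector $\zeta\in\R^p$,
\[
\Lambda(\gamma)=\log\E_\zeta\exp\sum_{i\in\cG}\kappa_i\bigl(\sqrt{\gamma/N}\,(X\zeta)_i\bigr),\qquad
\kappa_i(t)=\log\mathbf E_0e^{t(\sigma_i-\ell_i)} .
\]
Taylor's theorem gives $\frac12(1-\ell_i^2)t^2-|t|^3\le\kappa_i(t)\le\frac12t^2$. The upper estimate yields $\Lambda(\gamma)\le-\frac p2\log(1-\gamma\|W\|)$. For a lower bound, apply the Gibbs variational principle with the centered Gaussian law of variance $(1-\gamma)^{-1}$ for each component of $\zeta$. Each argument of $\kappa_i$ then has variance $\gamma p/(N(1-\gamma))$, so
\[
\Lambda(\gamma)\ge\frac{\gamma p}{2(1-\gamma)}-o(p)-\frac p2\Bigl[\frac\gamma{1-\gamma}+\log(1-\gamma)\Bigr].
\]
Hence $\Lambda(\gamma)=-\frac p2\log(1-\gamma)+o(p)$ for each fixed $\gamma$. By convexity of $\Lambda$,
\begin{equation}
\mathbf E_\gamma\,\eta\cdot J\eta=2\Lambda'(\gamma)=\frac p{1-\gamma}+o(p).
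\label{etaJ}
\end{equation}

\emph{Fluctuations of $M$.} We have $M-k=X^T\eta/N+X^T\eta'/N+(\bar m(k)-k)$. The spins outside $\cG$ keep their product law, so $\mathbf E_\gamma\,\eta'\cdot J\eta'\le|\cG^c|p/N=o(p)$. Therefore
\begin{equation}
N\,\mathbf E_\gamma|M-k|^2=\frac p{1-\gamma}+o(p).
\label{fluct}
\end{equation}
The same Gaussian upper estimate gives $\log\mathbf E_\gamma e^{\eta'\cdot J\eta'/4}=O(p)$. Also $\Lambda(\frac{1+\gamma}2)-\Lambda(\gamma)=O(p)$. By the exponential Markov inequality, there is $C=C(\gamma)$ such that
\begin{equation}
\mathbf P_\gamma(|M-k|>C\sqrt\alpha)\le2e^{-p}.
\label{tail}
\end{equation}

\emph{Energy.} For $i\notin\cG$ we have $n_i\psi=0$. For $i\in\cG$, the mean of $\sigma_i$ given the other spins is $\tanh(\theta_i+d_i)$, where
\[
d_i=\gamma\bigl[(J\eta)_i-(p/N)\sigma_i\bigr].
\]
This number does not depend on $\sigma_i$. We get $(\psi,\sigma_i^x\psi)=\mathbf E_\gamma\operatorname{sech}(\theta_i+d_i)$. In terms of the $1$-Lipschitz function $\operatorname{gd}=\arcsin\circ\tanh$,
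\[
2(\psi,n_i\psi)=\mathbf E_\gamma\bigl[1-\cos(\operatorname{gd}(\theta_i+d_i)-\operatorname{gd}\theta_i)\bigr]\le\tfrac12\mathbf E_\gamma d_i^2 .
\]
Since $|d|\le\gamma[(\|W\|\,\eta\cdot J\eta)^{1/2}+\sqrt{\alpha p}\,]$, equations (\ref{split}), (\ref{etaJ}) and (\ref{fluct}) give
\[
(\psi,H\psi)\le N\cE(k)+\frac p2+\frac{(\gamma^2-1)p}{2(1-\gamma)}+o(p)=N\cE(k)-\frac{\gamma p}2+o(p).
\]
Thus $(\psi,\tilde H\psi)\le\Phi(z)+(1-\gamma)/2+o(1)$.

Finally, restrict $\psi$ to $|M-k|\le C\sqrt\alpha$ and normalize. By (\ref{tail}) the energy changes by $O(Ne^{-p/2})$. On the new support $|U-x|\le C\alpha^{1/4}$. Choosing $\gamma>1-\epsilon$ completes the proof.
\end{proof}

\subsection{Ground-state phase diagram}

It remains to study (\ref{Phi}). We regard $\Phi$ as a function of the three nonnegative variables $a=u^2$, $y$ and $r=Q-a-y$. It is symmetric in $a$ and $y$. At a local minimum with $Q>0$ we have $r>0$, because of the square root. With $s=\sqrt{r/Q}$, the stationarity conditions are
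\begin{equation}
\tfrac32Q=\tau+s+s^{-1},\qquad a=s^{-1}\ \text{ if }a>0,\qquad y=s^{-1}\ \text{ if }y>0 .
\label{eos}
\end{equation}
The variables $a$ and $y$ cannot both be positive, since $\Phi$ is strictly concave along lines of constant $a+y$ and $r$.

On the line $a=y=0$, the minimum is at $Q_0=\frac23(\tau+2)_+$ and has the value $\Phi_0=-\frac16(\tau+2)_+^2$. If instead $a>0$ and $y=0$, then $Q(1-s^2)=1/s$, and (\ref{eos}) reduces to
\begin{equation}
\tau=\Theta(s),\qquad\Theta(s)=\frac{1+2s^4}{2s(1-s^2)}\qquad(0<s<1).
\label{Theta}
\end{equation}
The derivative $\Theta'$ has the sign of $-2s^6+6s^4+3s^2-1$, which increases from $-1$ to $6$. So $\Theta$ has a unique minimum, at $s_M\approx0.4828$, and $s_M<\frac12$. We define
\begin{equation}
\tau_M=\Theta(s_M)\approx1.497 .
\end{equation}

Let $\tau\ge\tau_M$. On the face $y=0$ we have $\Phi=-\frac12(\tau+2s)Q+\frac18d(s)Q^2$, where $d(s)=1+4s^2-2s^4$. The minimum over $Q$ and its derivative are
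\[
\varphi(s)=-\frac{(\tau+2s)^2}{2d(s)},\qquad
\varphi'(s)=\frac{(\tau+2s)\,d'(s)}{2d(s)^2}\,\bigl(\tau-\Theta(s)\bigr).
\]
For $\tau=\tau_M$ the function $\varphi$ is strictly decreasing. Hence $\Phi$ has no local minimum with $u\ne0$ when $\tau\le\tau_M$. For $\tau>\tau_M$, the only interior local minimum of $\varphi$ is the smaller root $s_*$ of (\ref{Theta}), and it is strict. We write
\[
u_*=s_*^{-1/2},\qquad Q_*=\frac1{s_*(1-s_*^2)},\qquad \Phi_*=\varphi(s_*).
\]

By stationarity, $d(\Phi_*-\Phi_0)/d\tau=-\frac12(Q_*-Q_0)$, which is negative by (\ref{eos}). Just above $\tau_M$ the difference $\Phi_*-\Phi_0$ is positive, because $\varphi(s_M)>\varphi(1)=\Phi_0$ at $\tau_M$. For large $\tau$ it is negative, because $\Phi_*\le\varphi(0)=-\tau^2/2$. It therefore has a unique zero $\tau_F$. The equation for this zero is $3d(s_*)=(1+4s_*-4s_*^3+2s_*^4)^2$, which gives $s_*\approx0.24237$ and
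\begin{equation}
\tau_F\approx2.207 .
\end{equation}

Let $\mathcal V(u)=\min_{y,Q}\Phi(u,y,Q)$ be the potential for a single overlap.

\begin{theorem}\label{T3}
Let $\Delta=1-\tau\sqrt\alpha$ with $\tau$ fixed.
\begin{itemize}
\item[(i)] For every interval $I$ with nonempty interior, the lowest energy per spin among states supported on $\{U_1\in I\}$ is
\[
-\Delta-\frac\alpha2+\alpha\inf_I\mathcal V+o(\alpha).
\]
If $\tau\le\tau_M$, then $\mathcal V$ is strictly increasing in $|u|$. If $\tau>\tau_M$, it has a strict local minimum at $u_*$.
\item[(ii)] Measure all $\sigma_i^z$ in the ground state, and let $\mu$ maximize $|M_\mu|$. As $N\to\infty$ and then $\alpha\to0$, the point $z_\mu(U)$ converges in probability to $(0,0,Q_0)$ if $\tau<\tau_F$, and to the set $\{(\pm u_*,0,Q_*)\}$ if $\tau>\tau_F$.
\item[(iii)] Let $\tau>\tau_M$ and $\delta>0$. For small load there are a number $E$ and a unit vector $\psi$, supported on $|U_1-u_*|\le\delta$, such that
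\[
\|e^{-itH}\psi-e^{-itE}\psi\|\le|t|\,e^{-cN}\qquad(t\in\R),
\]
where $c=c(\alpha,\tau,\delta)>0$.
\end{itemize}
\end{theorem}

By (ii), no overlap is of order $\alpha^{1/4}$ for $\tau<\tau_F$, and exactly one is for $\tau>\tau_F$.

\begin{proof}[Proof of (i) and (ii)]
The energy formula follows from Theorem~\ref{T2} and the continuity of $\mathcal V$. A local minimum of $\mathcal V$ gives a local minimum of $\Phi$. For $\tau\le\tau_M$, therefore, $\mathcal V$ has no local minimum in $(0,\infty)$. Since it tends to infinity, it is strictly increasing there.

Let $\tau>\tau_M$. Fix $u>0$ and consider a minimizer over $(y,r)$. If $y>0$, the first and third conditions in (\ref{eos}) hold, and they give
\[
\frac{3u^2}{2(1-s^2)}=\tau-\Theta(s)<\tau .
\]
But $s_*<\frac12$ implies $\tau=\Theta(s_*)\le\frac34u_*^2$, so $u^2<u_*^2/2$. For $u$ near $u_*$ we must then have $y=0$. On that face $\Phi$ is strictly convex in $Q$ at fixed $u$. The minimizing $Q$ is thus unique, depends continuously on $u$, and equals $Q_*$ at $u_*$. As $(u_*,Q_*)$ is a strict local minimum on the face, $u_*$ is a strict local minimum of $\mathcal V$.

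For (ii), take $L>\min\Phi$. By Theorem~\ref{T2}, the ground-state expectation of $\min\{L,\Phi(z_\mu(U))\}$ is at most $\min\Phi+o(1)$. Hence $z_\mu(U)$ approaches the set of global minimizers in probability. For $\tau<\tau_F$ this set is $\{(0,0,Q_0)\}$. For $\tau>\tau_F$ it consists of $(\pm u_*,0,Q_*)$ and $(0,u_*^2,Q_*)$. The last point is excluded, because our choice of $\mu$ puts $z_\mu(U)$ in the closed set $\{y^2\le u^2Q\}$.
\end{proof}

\subsection{Lifetime of the retrieval state}

\begin{proof}[Proof of Theorem~\ref{T3}(iii)]
We use Agmon's method of exponential weights \cite{Agmon}. Decrease $\delta$ so that $u_*$ is the only minimizer of $\mathcal V$ on $I=[u_*-\delta,u_*+\delta]$. Choose $\epsilon>0$ such that $\mathcal V\ge\mathcal V(u_*)+\epsilon$ on the part of $I$ where $|u-u_*|\ge\delta/2$.

Let $\psi$ be a real lowest eigenvector of $H$ compressed to $\{U_1\in I\}$, and let $E$ be its eigenvalue. Let $\Pi$ be the projection on $|U_1-u_*|\ge\delta/2$. By Theorem~\ref{T2}, for small load,
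\begin{equation}
H-E\ge\epsilon\alpha N\bigl(\Pi-\tfrac14\bigr)
\label{barrier}
\end{equation}
as forms on $\{U_1\in I\}$.

Put $f=c'N(|U_1-u_*|-\delta/2)_+$ and $\phi=e^f\psi$, and let $\sigma^i$ denote $\sigma$ with spin $i$ flipped. From $(e^{2f}\psi,(H-E)\psi)=0$ we obtain
\begin{align*}
(\phi,(H-E)\phi)&=\Delta\sum_{i,\sigma}\bigl[\cosh(f(\sigma)-f(\sigma^i))-1\bigr]\phi(\sigma)\phi(\sigma^i)\\
&\le\Delta N\bigl[\cosh(2c'\alpha^{-1/4})-1\bigr]\|\phi\|^2 .
\end{align*}
For small enough $c'>0$ this is at most $\frac14\epsilon\alpha N\|\phi\|^2$. Then (\ref{barrier}) gives $\|\Pi\phi\|^2\le\frac12\|\phi\|^2$. Since $(1-\Pi)\phi=(1-\Pi)\psi$, it follows that $\|\phi\|^2\le2$.

The vector $(H-E)\psi$ involves only the values of $\psi$ within one flip of the boundary of $\{U_1\in I\}$. There $f\ge c'\delta N/3$ for large $N$. Hence $\|(H-E)\psi\|\le\sqrt2\,\Delta Ne^{-c'\delta N/3}$, and integration in time proves the claim.
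\end{proof}

\section{Summary and Discussion}

We have proved an infrared bound for the transverse-field Hopfield model at every load. It shows that the low-temperature ordered region always extends beyond $\Delta=1+\sqrt\alpha$. Near the quantum critical point we have found the effective potential exactly. The two methods are independent and agree where they meet: Theorem~\ref{T1} places the onset of order at $\tau=-2$, which is where $Q_0$ becomes positive.

The sequence of phases found in Ref.~\cite{NN} is thus confirmed at small load, but all three coefficients change. In particular, as $\Delta\uparrow1$ the retrieval barrier survives up to $\alpha\simeq0.446(1-\Delta)^2$. Substituting $\Delta$ for $T$ in the classical formula would give $0.263(1-\Delta)^2$.

The difference can be seen in a single term. The retrieval equation in Appendix~B of Ref.~\cite{NN} reads $\tau=\Theta(s)+s$ in our variables, in place of (\ref{Theta}). We offer the following explanation only as a heuristic. A spin feels a reaction field from the uncondensed patterns. This field does no work on a classical Ising spin, whose length is fixed, but it helps a quantum spin to tilt away from the $x$ axis. In the notation of Ref.~\cite{NN} its strength is $\alpha\beta(t-r)$, which stays finite as $T\to0$ and is absent from the ground-state equations there. A term of this kind is retained in the static criterion of Ref.~\cite{HK}. Our results therefore need not conflict with the accuracy of the static approximation at positive temperature reported in Ref.~\cite{OK}.

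Several questions remain. At general $\alpha$ we have only confined the paramagnetic boundary to $[\Delta_-,\Delta_+]$. The sum rule behind $\Delta_-$ is the one that fixes the critical point of spherical quantum spin glasses \cite{YSR}, and we do not expect it to be exact for Ising spins. For $\tau\le\tau_M$ we have not excluded barriers of size $o(\alpha N)$. The retrieval boundaries at larger load and the de Almeida--Thouless line have not been treated.

\appendix

\section{Derivation of the Moment Equations}\label{AppA}

We prove Lemma~\ref{Lmom}. In this appendix $\E$ averages over all randomness, including the path, and $o(1)$ refers to $N\to\infty$. Constants may depend on $\alpha,\beta,\Delta$, on the fixed indices $n,k,l$, and polynomially on $\|J\|$. The last dependence is harmless because $\|J\|$ has bounded moments. The Frobenius norm is written $\|\cdot\|_F$, and $Y=X/\sqrt N$.

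\subsection{Nonstatic modes}

We begin with a Gaussian domination estimate of the type used in Ref.~\cite{DLS}. For every smooth periodic $f:[0,\beta]\to\R^N$,
\begin{equation}
\Bigl\langle\exp\int_0^\beta\dot f\cdot\sigma\,dt\Bigr\rangle\le\exp\Bigl(\Delta\sum_i\int_0^\beta(\cosh2f_i-1)\,dt\Bigr).
\label{GD}
\end{equation}
Indeed, the left side is the limit as $m\to\infty$ of $\operatorname{Tr}\prod_{j=1}^me^{-\beta H_j/m}/\operatorname{Tr}e^{-\beta H}$. Here $H_j=e^{f(t_j)\cdot\sigma^z}He^{-f(t_j)\cdot\sigma^z}$ and $t_j=j\beta/m$. The Hermitian part of $H_j$ is
\[
\operatorname{Re}H_j=H-\Delta\sum_i(\cosh2f_i(t_j)-1)\sigma_i^x\ \geq\ H-\Delta\sum_i(\cosh2f_i(t_j)-1).
\]
Now apply H\"older's inequality for Schatten norms and the inequality $\|e^A\|_m\le\|e^{\operatorname{Re}A}\|_m$ \cite[Theorem IX.3.1]{Bhatia}. This gives (\ref{GD}).

For $k\ne0$ and a unit vector $v$, take $f(t)=\pm v\int_0^te_k$. Since $\sum_i(\cosh v_ix-1)\le\cosh x-1$, we get $\langle\exp(\pm\sqrt N\,v\cdot Ve_k)\rangle\le C$. Consequently, if the unit vector $v$ and the matrix $G$ depend only on $X$,
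\begin{equation}
\langle(v\cdot Ve_k)^4\rangle\le CN^{-2},\qquad\langle|GVe_k|^2\rangle\le CN^{-1}\|G\|_F^2\qquad(k\ne0).
\label{small}
\end{equation}

\subsection{Removal of condensed patterns}

Patterns with a macroscopic overlap do not behave like Gaussian vectors, so we set them aside. Let $m_\mu^2=\xi^\mu\cdot K\xi^\mu/N$. Then $\sum_\mu m_\mu^2=\tr KJ\le\beta\|J\|$. Given $X$ and the path, put each $\mu$ into a set $\cC$ independently, with probability $1-\exp(-\sqrt Nm_\mu^2)$. Then
\begin{equation}
\E|\cC|=O(N^{1/2}),\qquad\E\sum_{\mu\notin\cC}m_\mu^4=O(N^{-1/2}).
\label{Cset}
\end{equation}
Let $\hat Y$ be $Y$ with the columns in $\cC$ set to zero, and put
\[
\hat J=\hat Y\hat Y^T\le J,\qquad \hat B_n=V^*\hat J^nV,\qquad \hat D=\hat B_0=V^*V .
\]
This modifies the observables only. The law of $X$ and the path is unchanged.

For $u=Ve_k$ with $k\ne0$, the removal has no effect in the limit:
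\begin{equation}
|\hat J^nu-J^nu|\to0,\qquad|\hat Y^T\hat J^nu-Y^TJ^nu|\to0
\label{noeffect}
\end{equation}
in probability, and hence in all moments. To see this, let $z=Y^TJ^nu$. By (\ref{small}), $\E\sum_\mu z_\mu^4=O(N^{-1})$. With (\ref{Cset}) this gives $\sum_{\mu\in\cC}z_\mu^2\le(|\cC|\sum_\mu z_\mu^4)^{1/2}\to0$. The first limit in (\ref{noeffect}) thus implies the second. Multiplying the second by $Y$ gives the first with $n+1$, so both follow by induction.

\subsection{Integration by parts}

For a function of $X$ write $\delta_{i\mu}f=\frac12(f|_{X_{i\mu}=1}-f|_{X_{i\mu}=-1})$. Condition on the path, on $\cC$, and on all entries except $X_{i\mu}$, where $\mu\notin\cC$. By (\ref{dens}) and the definition of $\cC$, the conditional mean of $X_{i\mu}$ is
\[
t_{i\mu}=\tanh(a_{i\mu}-b_{i\mu}),\qquad
a_{i\mu}=(1-2N^{-1/2})\sum_{j\ne i}K_{ij}X_{j\mu},\qquad b_{i\mu}=\delta_{i\mu}F .
\]
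Under this conditional law, every $f$ satisfies the exact identity
\begin{equation}
\E\bigl[(X_{i\mu}-t_{i\mu})f\bigr]=\E\bigl[(1-t_{i\mu}^2)\,\delta_{i\mu}f\bigr].
\label{ibp}
\end{equation}

We first simplify $t$. The function $F$ is convex on all real matrices, with gradient $\langle K\rangle X$. So $b_{i\mu}$ lies between the values of $\partial F/\partial X_{i\mu}$ at $X_{i\mu}=\pm1$. Since $\|\langle K\rangle\|_F^2=\beta^2q_N$,
\begin{equation}
\E\|b\|_F^2\le2\,\E\|\langle K\rangle X\|_F^2\le2\beta^2N\,\E\bigl[\|J\|q_N\bigr]=O(N).
\label{bnorm}
\end{equation}
We also have $\|KX\|_F\le C\sqrt N$, $\|a-KX\|_F\le C$ and $|a_{i\mu}|\le\sqrt\beta\,m_\mu+\beta/N$. By (\ref{Cset}), the maximum of $|a_{i\mu}|$ over $i$ and $\mu\notin\cC$ tends to zero in $L^4$. Now use the elementary bound $|\tanh(a-b)-a+\tanh b|\le|a|(|a|+|b|)$. On the columns outside $\cC$ it gives
\begin{equation}
N^{-1/2}t=KY-\Gamma+R,\qquad\Gamma_{i\mu}=N^{-1/2}\tanh b_{i\mu},
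\label{tlin}
\end{equation}
where $\|R\|_F\to0$ in $L^{4/3}$. The matrix $\Gamma$ depends only on $X$, and $\|\Gamma\|_F$ is bounded in $L^2$.

Fix $k,l\in\mathbb Z$ and a bounded continuous function $\theta=\theta(\hat D)$, which depends only on the path. Put $u=Ve_k$, $u'=Ve_l$ and $y=\hat Y^T\hat J^nu$. Note that $|u_i'|\le\sqrt{\beta/N}$. Apply (\ref{ibp}) to $f=N^{-1/2}\theta u_i'y_\mu$ and sum over $i$ and $\mu\notin\cC$. By (\ref{tlin}), the left sides add up to
\begin{equation}
\E\,\theta\bigl[(e_l,(1-\hat D)\hat B_{n+1}e_k)+u'\cdot\Gamma y\bigr]+o(1).
\label{lhs}
\end{equation}

For the right sides, observe that flipping $X_{i\mu}$ changes one entry of $\hat Y$ by $\pm2N^{-1/2}$. Expand the product $y=\hat Y^T\hat Y\cdots\hat Y^Tu$ in this change. Three kinds of terms contribute to $N^{-1/2}\sum u_i'\delta_{i\mu}y_\mu$.
\begin{itemize}
\item One insertion in a factor $\hat Y^T$. These terms give $\sum_{j=0}^n\hat w_{n-j}\,u'\cdot\hat J^ju$, where $\hat w_0=(p-|\cC|)/N$ and $\hat w_j=N^{-1}\tr\hat J^j$ for $j\ge1$. Since $J-\hat J$ has rank at most $|\cC|$, we have $\hat w_j\to w_j$.
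\item One insertion in a factor $\hat Y$. Each such term gives $N^{-1}$ times a scalar product of two vectors of norm at most $C$.
\item Two or more insertions. Looking at the rightmost insertion, we see that each such term in $\delta_{i\mu}y_\mu$ is at most $CN^{-1}\bigl(|(\hat J^ju)_i|+|(\hat Y^T\hat J^ju)_\mu|\bigr)$ for some $j\le n$. Their total contribution is at most $CN^{-1/2}$.
\end{itemize}
The expansion also shows $|\delta_{i\mu}y_\mu|\le CN^{-1/2}$. The factor $t_{i\mu}^2$ in (\ref{ibp}) therefore contributes at most $CN^{-3/2}\|t\|_F^2$. This tends to zero in mean, since $\|a\|_F\le C\sqrt N$ and (\ref{bnorm}) remains $O(N)$ when a polynomial in $\|J\|$ is inserted (a flip changes $\|Y\|$ by at most $2N^{-1/2}$). Writing $\hat\Xi_n=(1-\hat D)\hat B_{n+1}-\sum_{j\le n}w_{n-j}\hat B_j$, we conclude from (\ref{lhs}) that
\begin{equation}
\E\,\theta\,(e_l,\hat\Xi_ne_k)=-\E\,\theta\,u'\cdot\Gamma y+o(1).
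\label{Xi}
\end{equation}

The right side tends to zero unless $k=l=0$. If $l\ne0$, then $|\Gamma^Tu'|\to0$ by (\ref{small}). If $k\neq0$, we may replace $y$ by $Y^TJ^nu$ by (\ref{noeffect}), and $|\Gamma Y^TJ^nu|\to0$ by (\ref{small}). These limits in probability suffice, since $u'\cdot\Gamma y$ is bounded in $L^{3/2}$. If $\E q_N\to0$, then $\E\|\Gamma\|_F^2\to0$ by (\ref{bnorm}), and the right side tends to zero for $k=l=0$ as well.

\subsection{Passage to the limit}

We have $0\le\hat B_n\le\|J\|^n\hat D$ and $\tr\hat D=\beta$. By (\ref{spec}), $\E(e_k,\hat De_k)\le4\Delta/\omega_k^2$ for $k\ne0$, and this is summable. The operators $\hat B_n$ are therefore tight in trace norm, with uniformly integrable norms. Along a subsequence they converge jointly in law to operators $B_n'$. Put $D=B_0'$ and $B_n=\E[B_n'\,|\,D]$.

Property (a) holds because $0\le\hat J\le\|J\|$ and $\|J\|\to\lambda_+$. Property (b) follows from (\ref{noeffect}) and the identities
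\[
\frac1N\sum_vf(\lambda_v)\chi_v(k)=\langle Ve_k\cdot f(J)Ve_k\rangle,\qquad\beta S_N=\langle(e_0,\hat De_0)\rangle .
\]
Since $\theta$ in (\ref{Xi}) is arbitrary, every matrix element of $(1-D)B_{n+1}-\sum_jw_{n-j}B_j$ vanishes almost surely, except possibly the one with $k=l=0$. That one vanishes too if $\E q_N\to0$. This is (c).\qed

\section{Absence of Order in a Strong Field}\label{AppB}

We prove Theorem~\ref{T1}(ii). The method is that of Bauerschmidt, Bodineau and Dagallier \cite{BB,BD}. Closely related strong-field results for transverse-field models are in Refs.~\cite{MW,Vuong}, and we claim no novelty for this step.

Let $w$ be the width of the spectrum of $J$, and assume $w<\Delta$. This has probability tending to one. Subtracting the lowest eigenvalue from $J$ changes $H$ by a constant. With $m$ Trotter slices, the system then consists of $N$ ferromagnetic Ising rings coupled by a factor $\exp(\frac12\sigma\cdot\mathcal J\sigma)$, where $0\le\mathcal J\le\beta w/m$.

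For a ferromagnetic Ising model in arbitrary real fields, the truncated two-point functions are nonnegative by the FKG inequality. They are at most their zero-field values by Ref.~\cite[Corollary 1.3]{DSS}. The covariance matrix of the uncoupled rings, in any field, thus has norm at most the zero-field row sum $\varkappa_m$. Moreover $\beta\varkappa_m/m\to\Delta^{-1}\tanh\beta\Delta\le\Delta^{-1}$.

A Gaussian transformation writes the coupled measure as a mixture of uncoupled rings in the field $\mathcal J^{1/2}\zeta$. The Hessian of minus the logarithm of the density of $\zeta$ is at least $1-\varkappa_m\|\mathcal J\|$, which is positive for large $m$. The law of total variance and the Brascamp--Lieb inequality give
\[
\operatorname{Var}(f\cdot\sigma)\le\varkappa_m|f|^2+\frac{\varkappa_m^2\|\mathcal J\|\,|f|^2}{1-\varkappa_m\|\mathcal J\|}=\frac{\varkappa_m|f|^2}{1-\varkappa_m\|\mathcal J\|}.
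\]
Take $f=v_i/m$ on the $i$th ring, where $|v|=1$, and let $m\to\infty$. The mean of $f\cdot\sigma$ vanishes by symmetry, so $\chi_v(0)\le(\Delta-w)^{-1}$. This gives the bound on $S_N$. Together with (\ref{spec}) it also bounds $\langle(v\cdot\sigma^z)^2\rangle=T\sum_k\chi_v(k)$ uniformly in $v$. The matrix $\langle\sigma_i^z\sigma_j^z\rangle$ thus has bounded norm with probability tending to one, and on that event $q_N=O(1/N)$.\qed

\section{Mean-Field Energy at Small Load}\label{AppC}

We prove Lemma~\ref{Lland}, with the conventions of \S3. Put $A=(W-1)/\sqrt\alpha$, so that $\|A\|=2+o(1)$.

\subsection{Reduction to a quartic form}

For $h\in\R$ and $E=\sqrt{\Delta^2+h^2}$, let $f_1(h)=E-\Delta$ and $f_2(h)=|h|(1-\Delta/E)$. Both functions are nonnegative, convex and $1$-Lipschitz. Put $\Psi_j(k)=(N^{-1}\sum_if_j(h_i)^2)^{1/2}$. The identities $2\Delta(E-\Delta)=h^2-f_1^2$ and $|h-\Delta h/E|=f_2$ give
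\begin{align}
2\Delta\,(\cE(k)+\Delta)&=k\cdot(\Delta-W)k+\Psi_1(k)^2,\label{C1}\\
\Delta\,|\bar m(k)-k|&\le|(\Delta-W)k|+\|W\|^{1/2}\Psi_2(k).\label{C2}
\end{align}

Fix $R$ and let $|k|\le R\alpha^{1/4}$. As a function of $X$, $\Psi_j(k)$ is convex with Lipschitz constant $|k|/\sqrt N$. By Talagrand's inequality for convex functions of independent signs \cite{Tal}, it differs from its median by more than $t$ with probability at most $4\exp(-Nt^2/16|k|^2)$. In particular the median is within $O(N^{-1/2})$ of $(\E f_j(h_1)^2)^{1/2}$.

As a function of $k$, $\Psi_j$ has Lipschitz constant $\|W\|^{1/2}$. Take $t=\alpha^{2/3}$ and a net of the ball with mesh $\alpha^{2/3}$. The logarithm of the size of the net is $O(N\alpha\log\alpha^{-1})$. For small $\alpha$ this is much less than $Nt^2/|k|^2\ge N\alpha^{5/6}/R^2$. A union bound gives, uniformly on the ball,
\[
\Psi_j(k)=(\E f_j(h_1)^2)^{1/2}+O(\alpha^{2/3}).
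\]
Now $f_1^2=h^4/4\Delta^2+O(h^6)$ and $f_2^2=O(h^6)$. Also $\E h_1^4=3|k|^4-2\sum k_\mu^4$ and $\E h_1^6\le15|k|^6$. Since $\Delta-W=-\sqrt\alpha(\tau+A)$, (\ref{C2}) yields $|\bar m(k)-k|=O(\alpha^{2/3})$, and (\ref{C1}) yields
\begin{equation}
\tilde\cE(x)=-\frac\tau2|x|^2-\frac12x\cdot Ax+\frac38|x|^4-\frac14\sum_\mu x_\mu^4+o(1).
\label{quartic}
\end{equation}
Both estimates are uniform for $|x|\le R$.

\subsection{The quadratic term}

This term is treated as in the spherical spin glass \cite{KTJ}. We need the entrywise Marchenko--Pastur law. For fixed $\alpha<1$ and bounded continuous $f$,
\[
\max_{\mu,\nu}\bigl|f(W)_{\mu\nu}-\delta_{\mu\nu}\,p^{-1}\tr f(W)\bigr|\to0\quad\text{in probability}.
\]
For resolvents at nonreal points this is contained in Ref.~\cite{BEKYY}. The general case follows by uniform approximation on a compact interval containing the spectrum.

As $\alpha\to0$, the limiting law of $A$ tends to the semicircle law on $[-2,2]$. Hence, for fixed $s\in(0,1)$, the matrix $G=(s+s^{-1}-A)^{-1}$ is positive for small load, and uniformly in the indices
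\begin{equation}
G_{\mu\nu}=s\,\delta_{\mu\nu}+o(1),\qquad(G^2)_{\mu\nu}=\frac{s^2}{1-s^2}\,\delta_{\mu\nu}+o(1).
\label{G}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lland}(b)]
Put $r=Q-u^2-y$ and $s=\sqrt{r/Q}$. Let $x=s^{-1}Gx'$ with $x'=(u,\sqrt y,0,\dots,0)$. By (\ref{G}), all components of $x-x'$ are uniformly $o(1)$, and $|x|^2=(u^2+y)/(1-s^2)+o(1)=Q+o(1)$. Thus $z_1(x)=z+o(1)$. Moreover $x\cdot G^{-1}x=(Q-r)/s+o(1)$, so
\[
x\cdot Ax=sQ+r/s+o(1)=2\sqrt{rQ}+o(1).
\]
Substitution in (\ref{quartic}) gives $\tilde\cE(x)=\Phi(z)+o(1)$. The bound on $\bar m(k)-k$ was obtained above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lland}(a)]
Let $|x|\le R$, choose any $\mu$, and write $z_\mu(x)=(u,y,Q)$. Fix $\delta>0$. Let $x'$ retain the $\mu$th component of $x$ and all components larger than $\delta$ in modulus. At most $1+R^2/\delta^2$ components are retained. By positivity of $G$ and (\ref{G}),
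\[
x\cdot G^{-1}x\ge2s^{-1}x\cdot x'-s^{-2}x'\cdot Gx'=|x'|^2/s-o(1).
\]
With $r'=Q-|x'|^2$ this says $x\cdot Ax\le sQ+r'/s+o(1)$. The infimum of $sQ+r'/s$ over $s\in(0,1)$ is $2\sqrt{r'Q}$. By compactness, finitely many values of $s$ attain it within $\delta$ for all $0\le r'\le Q\le R^2$. Hence
\[
x\cdot Ax\le2\sqrt{r'Q}+\delta+o(1).
\]
The discarded components contribute at most $\delta^2R^2$ to $y^2$. So $|x'|^2\ge u^2+y-\delta R$, that is, $r'\le Q-u^2-y+\delta R$. Since $\delta$ is arbitrary, (\ref{quartic}) gives $\tilde\cE(x)\ge\Phi(z_\mu(x))-o(1)$, uniformly in $\mu$ and $|x|\le R$.

Finally, choose $R$ so that $\Phi\ge L+1$ when $Q=R^2$, where we may assume $L>0$. The function $t\mapsto\tilde\cE(\sqrt t\,x)$ is convex and vanishes at $t=0$. The bound $\tilde\cE\ge L$ on the sphere $|x|=R$ therefore extends to $|x|\ge R$.
\end{proof}

\end{document}
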